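# Near-optimal evaluation complexity of constrained global optimization with blockwise curvature bounds in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** In one variable, a one-sided bound on the second derivative is enough to minimize a function globally and to cut off infeasible points. This paper determines what such bounds achieve in several variables when they are known only for the diagonal blocks of the Hessian. Let $d$ variables in $[-1,1]$ be divided into blocks of sizes $n_1\ge\dots\ge n_m$. The objective and the negated constraints are bounded by 1 in absolute value and have curvature at least $-2\alpha_i$ in block $i$, where $0\le\alpha_i\le1$. Neither mixed derivatives between blocks nor positive curvature are bounded. For fixed $d$, the worst-case number of evaluations needed to find an $\epsilon$-feasible, $\epsilon$-optimal point is proven to be
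$$\epsilon^{-(d-n_1)}\,(1+\alpha_1/\epsilon)^{(n_1-n_2)/2}$$
up to a power of $\log(1/\epsilon)$, uniformly in the $\alpha_i$. The upper bound is deterministic and uses only function values. The lower bound holds for randomized methods that use all derivatives. For fixed positive $\alpha_i$, bounds on two diagonal blocks therefore give the same exponent $d/2$ as a bound on the whole Hessian, while bounds on three or more blocks do not. Only evaluations are counted, not arithmetic work.

**Keywords** Global optimization · Difference of convex underestimator · Biconvex function · Evaluation complexity

## 1 Introduction

The problem considered in this paper is

$$\begin{aligned}&\min f(x)\\ &\text{subject to } g_j(x)\ge0,\quad j=1,\dots,J,\\ &x=(x_1,\dots,x_m)\in X=[-1,1]^d,\end{aligned}\tag{1}$$

where the block $x_i$ contains $n_i$ variables and $n_1\ge\dots\ge n_m\ge1$. For a single block, let $n_2=0$. The functions are available only through evaluations.

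Covering methods turn prior information on these functions into valid underestimators. Pijavskii (1972) used a Lipschitz constant. With that information the worst-case number of evaluations has order $\epsilon^{-d}$ (Nemirovski and Yudin 1983), and instance-dependent bounds were obtained by Bachoc et al. (2021) and Zhao (2026). Breiman and Cutler (1993) and the αBB algorithm (Adjiman et al. 1998) use a one-sided bound on the whole Hessian, which lowers the attainable exponent to $d/2$. Pirani (2026) bounded the number of cuts for smooth difference of convex problems in terms of a quadratic majorant of the whole Hessian.

For $d=1$, Chang et al. (2007) proposed a difference of convex underestimator and a convex cut function. Their method needs only $f''\ge-2\alpha$ and an upper bound on each $g_j''$. It calls no local optimizer and converges linearly near a nondegenerate optimum. It was extended to several variables by Park et al. (2007). Univariate methods are also applied to multivariate problems through nested optimization (Strongin and Sergeyev 2000) or along dense curves (Aaid 2026).

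The univariate hypothesis has more than one multivariate form. It may be required on every line, on coordinate lines only, or on the lines along which a single block varies. The last form contains the other two. With $\alpha=0$ it describes biconvex and multiconvex programs (Al-Khayyal and Falk 1983; Floudas and Visweswaran 1990; Gorski et al. 2007). It is much weaker than a bound on the whole Hessian. Indeed, the mixed derivative of a separately convex function need not be a measure (Conti et al. 2005), so such a function need not be a difference of convex functions. Hasan (2018) and Bajaj and Hasan (2020) also use only diagonal entries, but they bound them from above for the objective.

For the blockwise class, the known tools suggest a mesh on all blocks except the largest and an αBB covering of the largest. Up to logarithms, this nested scheme needs

$$\epsilon^{-(d-n_1)}(1+\alpha_1/\epsilon)^{n_1/2}\tag{2}$$

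evaluations. No better bound for this class is known to the author. In this study, the bound in Eq. 2 is divided by $(1+\alpha_1/\epsilon)^{n_2/2}$, and the result is proven to be optimal in fixed dimension up to logarithmic factors.

The main tool is a recovery theorem. A bounded biconvex function of $n$ variables can be determined at interior points, essentially to within its oscillation at scale $\sigma$, from $\sigma^{-n/2}$ adaptively chosen values times a logarithmic factor. This is the exponent known for convex approximation (Dudley 1974; Bronshtein and Ivanov 1975; Rote 1992), although joint convexity is absent.

Section 2 states the main theorem. Section 3 gives an explicit method for blocks of size one, and Sect. 4 proves the recovery theorem. The general algorithm is analyzed in Sect. 5 and the lower bound is proven in Sect. 6. Consequences are discussed in Sect. 7, and Sect. 8 concludes.

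## 2 Blockwise convexification

Let $|\cdot|$ be the Euclidean norm and $B$ its closed unit ball. For $\alpha\in[0,1]^m$, define

$$L(x)=f(x)+Q(x),\qquad Q(x)=\sum_{i=1}^m\alpha_i|x_i|^2 .\tag{3}$$

**Definition 1** The class $\mathcal F(\alpha)$ consists of the continuous functions $f:X\to[-1,1]$ for which $L$ is convex in each block when the other blocks are fixed.

For a twice-differentiable function, the convexity condition means that the $i$th diagonal block of the Hessian is at least $-2\alpha_iI$. The normalization is obtained by dividing all functions by a common bound for their absolute values and their curvature constants.

It is assumed that $f,-g_1,\dots,-g_J\in\mathcal F(\alpha)$ and that $\alpha$ is known. A *trial* at $x\in X$ returns $f(x)$ and $\min_jg_j(x)$. Let $f^*$ be the optimal value, with $f^*=+\infty$ for an infeasible problem.

**Definition 2** An $\epsilon$-solution of problem (1) is either a correct declaration of infeasibility, or a point $\hat x\in X$ with $f(\hat x)\le f^*+\epsilon$ and $g_j(\hat x)\ge-\epsilon$ for all $j$.

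Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

**Theorem 1** *There is $\epsilon_0=\epsilon_0(d)>0$ such that the following holds for all block sizes, all $\alpha\in[0,1]^m$, and $0<\epsilon\le\epsilon_0$. Let*

$$\Phi(\epsilon)=\epsilon^{-(d-n_1)}\,(1+\alpha_1/\epsilon)^{(n_1-n_2)/2}.\tag{4}$$

1. *For every $J$, a deterministic algorithm finds an $\epsilon$-solution with at most $C\,\Phi(\epsilon)\log^{3d+2}(1/\epsilon)$ trials.*
2. *Suppose that a randomized algorithm makes at most $k$ trials and finds an $\epsilon$-solution with probability at least $2/3$ for every unconstrained problem with $f\in\mathcal F(\alpha)\cap C^\infty$. Then $k\ge c\,\Phi(\epsilon)$, even if each trial returns all derivatives of $f$.*

As usual in information-based complexity, each trial point may be any function of the earlier data.

## 3 Underestimator for coordinatewise bounds

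This section treats $m=d$ and $J=0$, where an elementary method is available. It is not needed for Theorem 1.

Let $I\subset X$ be a cube with center $x_I$, half side $h$, and vertices $v$. Define

$$e_I=2^{-d}\sum_vL(v)-L(x_I)=2^{-d}\sum_vf(v)-f(x_I)+h^2\sum_i\alpha_i .$$

Let $R$ be the multi-affine function that equals $L$ at the vertices. Then $R-L$ is concave in each coordinate and vanishes at the vertices, so it is nonnegative on $I$. A nonnegative concave function on an interval is at most twice its midpoint value. Applying this to each coordinate gives $R-L\le2^de_I$.

Hence $R-Q-2^de_I$ underestimates $f$ on $I$. It is concave in each coordinate, so its minimum is attained at a vertex and equals

$$f_I^{\mathrm L}=\min_vf(v)-2^de_I .\tag{5}$$

As in the method of Chang et al. (2007), no local optimizer is needed. The quantity $e_I$ is the difference between the product trapezoidal and midpoint rules, which is familiar from the quadrature of convex functions (see Katscher et al. 1996).

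### 3.1 Basic algorithm

**Step 1** Initialization: let $\mathcal I_0=\{X\}$.

**Step 2** Repetition: for $k=0,1,\dots$,

1. Evaluate $f$ at the center and the vertices of each $I\in\mathcal I_k$. Let $f^{\mathrm U}$ be the least value found so far.
2. Divide each $I\in\mathcal I_k$ with $f_I^{\mathrm L}<f^{\mathrm U}-\epsilon$ into $2^d$ equal cubes. These cubes form $\mathcal I_{k+1}$.
3. If $\mathcal I_{k+1}=\emptyset$, return the best trial point.

### 3.2 Convergence

**Proposition 1** *Let $m=d$, $J=0$, and let $f\in\mathcal F(\alpha)$ be Lipschitz continuous. The basic algorithm returns an $\epsilon$-solution.*

1. *It uses $O(\epsilon^{-1/2})$ trials for $d=1$, $O(\epsilon^{-1}\log(1/\epsilon))$ for $d=2$, and $O(\epsilon^{1-d})$ for $d\ge3$. The constants depend on $d$ and the Lipschitz constant.*
2. *Suppose that $f\in C^2(X)$ has finitely many global minimizers, and that $f-f^*$ is at least a positive multiple of the squared distance to them. Then it uses $O(\log(1/\epsilon))$ trials, with a constant depending on $f$.*

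*Proof* Correctness follows from Eq. 5. A divided cube satisfies $2^de_I>\epsilon$. Since $e_I=O(h)$, no cube is divided once $h$ is below a constant multiple of $\epsilon$.

Replace the center by the two endpoints in one coordinate at a time. This writes $e_I$ as a sum over $i$ of averages of
$$\tfrac12\,[L(u+h\mathbf e_i)+L(u-h\mathbf e_i)-2L(u)],$$
where $\mathbf e_i$ is the $i$th unit vector and $u$ differs from $x_I$ by $\pm h$ in the first $i-1$ coordinates. Fix the signs and a row of cubes in direction $i$. The terms are then second differences of one convex Lipschitz function on consecutive intervals, so their sum is $O(h)$.

There are $h^{1-d}$ rows. Hence $\sum_Ie_I=O(h^{2-d})$ over all cubes of half side $h=2^{-k}$, and at most $\min\{h^{-d},O(h^{2-d}/\epsilon)\}$ of them are divided. Summation over $k$ proves part 1.

In part 2, $e_I=O(h^2)$, so there are $O(\log(1/\epsilon))$ levels. Consider a cube of level $k$ containing a minimizer. Either it belongs to $\mathcal I_k$ or one of its ancestors was discarded. In both cases $f^{\mathrm U}\le f^*+\epsilon+O(h^2)$. Every divided cube therefore has a vertex with $f(v)-f^*=O(h^2)$, and this vertex is within $O(h)$ of a minimizer. Only $O(1)$ cubes are divided at each level. □

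## 4 Envelopes for a biconvex function

When blocks contain several variables, the regions on which a function is nearly affine can be thin and oblique, and their orientation can vary with the other block. Cubes are therefore replaced by regions adapted to the function.

### 4.1 Flat regions

Let $F$ be a bounded convex function on a bounded open convex set $\Omega\subset\mathbb R^k$, where $1\le k\le d$. For $H>0$, define

$$A(x)=\{v:\ x\pm v\in\Omega,\ F(x+v)+F(x-v)-2F(x)\le H\},\qquad a(x)=\operatorname{vol}A(x).\tag{6}$$

The set $A(x)$ is a symmetric convex neighborhood of 0, analogous to the regions of Macbeath (1952). The pairing of a volume with a polar volume in the next proof is an idea used in polytope approximation by Arya et al. (2012).

John's theorem (John 1948) is used in the following form. Every convex body $P\subset\mathbb R^k$ satisfies $\xi_0+E\subset P\subset\xi_0+kE$ for some point $\xi_0$ and some ellipsoid $E$ centered at 0.

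**Lemma 1**

1. *If $v\in A(x)$, then $A(x+v/2)\subset2A(x)$.*
2. *For $\tau>0$, let $Z$ be the set of $x$ such that $x+\tau B\subset\Omega$ and $F\le F(x)+2H$ on $x+\tau B$. Then $a\ge c\tau^k$ on $Z$, and*
$$\int_Za(x)^{-2}\,dx\le C\tau^{-k}.\tag{7}$$

*Proof* Let $x'=x+v/2$ and $u\in A(x')$. Since $x\pm\frac23u=\frac23(x'\pm u)+\frac13(x-v)$ and $2F(x')\le F(x)+F(x+v)$,
$$F(x+\tfrac23u)+F(x-\tfrac23u)\le\tfrac23\,[2F(x')+H+F(x-v)]\le2F(x)+\tfrac43H .$$
The second difference is convex in the increment and vanishes at 0. Multiplying the increment by $3/4$ gives $u/2\in A(x)$, which proves part 1.

For $x\in Z$, the second difference is at most $4H$ on $\tau B$. Thus $\frac\tau4B\subset A(x)$ and $a(x)\ge c\tau^k$. To prove Eq. 7, define
$$P(x)=\{\xi:\ F(x')\ge F(x)-H+\xi\cdot(x'-x)\ \ \forall x'\in\Omega\},\qquad \mu(\xi)=\operatorname{vol}\{x\in\Omega:\ \xi\in P(x)\}.$$
The set measured by $\mu(\xi)$ consists of the points where $F(x)-\xi\cdot x$ is within $H$ of its infimum. Hence $\mu(\xi)>0$.

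Fix $x\in Z$. Then $P(x)\subset(3H/\tau)B$. Because $\Omega$ is bounded, $P(x)$ contains a neighborhood of any subgradient $\xi_1$ of $F$ at $x$. It is therefore a convex body. Choose $\xi_0$ and $E$ by John's theorem, and let $E^\circ$ be the polar ellipsoid. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $k$.

First, let $v\in\frac H{5k}E^\circ$. The function $\xi\mapsto\xi\cdot v$ varies by less than $H/2$ on $P(x)$. Put
$$F_1(u)=F(x+u)-F(x)-\xi_1\cdot u\ge0,\qquad G=\{u\in\Omega-x:\ F_1(u)\le H/2\}.$$
Suppose that $v\notin G$. Since $G$ is a convex neighborhood of 0, there is $\zeta$ with $\zeta\cdot u\le1\le\zeta\cdot v$ for all $u\in G$. For $u\in\Omega-x$ and $1<s<\zeta\cdot u$, the point $u/s$ is outside $G$, so $F_1(u)\ge sF_1(u/s)>sH/2$. Together with $F_1\ge0$, this gives $F_1(u)\ge\frac H2\zeta\cdot u-H$ on $\Omega-x$.

Thus $\xi_1$ and $\xi_1+\frac H2\zeta$ both belong to $P(x)$, which contradicts the bound on the variation of $\xi\cdot v$. Hence $v\in G$. Likewise $-v\in G$, so $v\in A(x)$. It follows that

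$$a(x)\ge cH^k/\operatorname{vol}E .\tag{8}$$

Second, let $\xi\in\xi_0+\frac12E$, and let $x'$ satisfy $\xi\in P(x')$. For $e\in\frac12E$,
$$F(x)\ge F(x')-H+\xi\cdot(x-x'),\qquad F(x')\ge F(x)-H+(\xi+e)\cdot(x'-x).$$
Addition gives $e\cdot(x'-x)\le2H$, that is, $x'\in x+4HE^\circ$. Hence $\mu(\xi)\le CH^k/\operatorname{vol}E$. Using Eq. 8,
$$\int_{P(x)}\frac{d\xi}{\mu(\xi)}\ge\frac{c\,(\operatorname{vol}E)^2}{H^k}\ge\frac{cH^k}{a(x)^2}.$$
Integrate over $x\in Z$ and exchange the integrals. By the definition of $\mu$, the left-hand side is at most the volume of $(3H/\tau)B$. This proves Eq. 7. □

### 4.2 Selection of trial points

Let $z=(x,y)\in\mathbb R^p\times\mathbb R^q$, where $p\ge1$, $q\ge0$, and $n=p+q\le d$. Let $\mathcal B$ be the product of the two closed unit balls. A *product domain* is a product of open convex subsets of $\mathbb R^p$ and $\mathbb R^q$, each of diameter at most $2d$. For $q=0$, the second factor is a point of volume 1.

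A function is *biconvex* if it is convex in $x$ and in $y$ separately. A bounded biconvex function on a product domain is locally Lipschitz, so the sets integrated over below are measurable.

**Lemma 2** *Let $F$ be bounded and biconvex on a product domain $\Omega$. Let $\mathcal G$ be a nonempty family of biconvex functions $\varphi\le F$ on $\Omega$, and put $\Gamma=\sup_{\varphi\in\mathcal G}(F-\varphi)$. Let $H>0$ and $0<\tau\le1/2$, and assume*

$$F(z+u)\le F(z)+\Gamma(z)\quad\text{whenever } z,\,z+u\in\Omega,\ u\in\tau\mathcal B .\tag{9}$$

*Let $Z=\{z:\ z+2\tau\mathcal B\subset\Omega,\ \Gamma(z)\le H\}$. There is a set $T\subset Z$ of at most $C\tau^{-n/2}\log^n(1/\tau)$ points such that any two members of $\mathcal G$ that agree on $T$ differ by at most $H/8$ on $Z$.*

*Proof* Let $A_1(z)$ and $A_2(z)$ be the regions of Eq. 6 for $F(\cdot,y)$ at $x$ and for $F(x,\cdot)$ at $y$. Denote their volumes by $a_1(z)$ and $a_2(z)$.

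A *move of length* $s\in[0,1]$ leads from $z$ to $z+sv$, where $v\in A_1(z)\times\{0\}$ or $v\in\{0\}\times A_2(z)$. Put $\lambda=1/96$. Let $\mathcal R(z)$ be the set of points reachable from $z$ by finitely many moves of total length at most $\lambda$.

*(a) Variation along moves.* Let $\varphi\in\mathcal G$ and $h=F-\varphi$. For a move, put $\Delta_\pm=F(z\pm v)-F(z)$, so that $\Delta_++\Delta_-\le H$. Convexity on the line and $\varphi\le F$ give
$$-s\Delta_-\le F(z+sv)-F(z)\le s\Delta_+,$$
$$-s(\Delta_-+h(z))\le\varphi(z+sv)-\varphi(z)\le s(\Delta_++h(z)).$$
Subtraction yields $|h(z+sv)-h(z)|\le s(h(z)+H)$. In particular, a move multiplies $h+H$ by at most $1+s$. If $z\in Z$, then $h+H\le2e^\lambda H\le3H$ on $\mathcal R(z)$. Consequently,

$$\Gamma(z')\le2H\quad\text{and}\quad|h(z')-h(z)|\le3\lambda H\qquad\text{for } z\in Z,\ z'\in\mathcal R(z).\tag{10}$$

If $z+\rho\mathcal B\subset\Omega$, then $z+sv+(1-s)\rho\mathcal B\subset\Omega$, because $\Omega$ is convex and contains $z+v$. The product of the factors $1-s$ along a sequence of moves is at least $1-\lambda\ge1/2$. By Eqs. 9 and 10, every $\mathcal R(z)$ with $z\in Z$ lies in
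$$Z^*=\{z:\ z+\tau\mathcal B\subset\Omega,\ F\le F(z)+2H\text{ on } z+\tau\mathcal B\}.$$

*(b) Total measure.* Define $d\nu=dz/(a_1a_2)$ on $Z^*$. Apply Eq. 7 to each section in $x$ and to each section in $y$. The Cauchy–Schwarz inequality gives

$$\nu(Z^*)\le\Big(\int_{Z^*}a_1^{-2}\,dz\Big)^{1/2}\Big(\int_{Z^*}a_2^{-2}\,dz\Big)^{1/2}\le C\tau^{-n/2}.\tag{11}$$

*(c) Measure of a reachable set.* Lemma 1 does not control the dependence of $a_1$ on $y$. This is handled by a doubling selection, a standard device in analysis (see Poláčik et al. 2007).

On $Z^*$ one has $c\tau^p\le a_1\le C$. Choose a positive integer $k_0\le C\log(1/\tau)$ such that $2^{k_0}$ exceeds the ratio of these two bounds. Put $r=\lambda/(2k_0)$. For $z'=(x',y')$, define
$$W(z')=\{(x,y):\ x\in x'+rA_1(x',y'),\ y\in y'+rA_2(x,y')\}.$$
Each point of $W(z')$ is reached from $z'$ by two moves of length $r$.

Start at $z_0=z\in Z$. As long as $W(z_j)$ contains a point at which $a_1>2a_1(z_j)$, choose such a point as $z_{j+1}$. For $j<k_0$ one has $W(z_j)\subset\mathcal R(z)\subset Z^*$. The point $z_{k_0}$ cannot exist, by the choice of $k_0$. The selection therefore stops at a point $z'=(x',y')$ such that $W(z')\subset\mathcal R(z)$ and $a_1\le2a_1(z')$ on $W(z')$.

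Since $r\le1/2$, part 1 of Lemma 1 gives $a_2(x,y)\le2^qa_2(x,y')$ on $W(z')$. Integrating first in $y$,

$$\nu(W(z'))\ge\int_{x'+rA_1(z')}\frac{r^q\,a_2(x,y')}{2a_1(z')\,2^q\,a_2(x,y')}\,dx=\frac{r^n}{2^{q+1}} .\tag{12}$$

*(d) Packing.* Consider subsets $T\subset Z$ whose reachable sets are pairwise disjoint. By Eqs. 11 and 12, each has at most $C\tau^{-n/2}\log^n(1/\tau)$ points. Choose one of maximum cardinality.

For every $z\in Z$ there is $z'\in T$ with $\mathcal R(z)\cap\mathcal R(z')\ne\emptyset$. By Eq. 10, the values of $F-\varphi$ at $z$ and $z'$ differ by at most $6\lambda H$ for each $\varphi\in\mathcal G$. Two members that agree at $z'$ thus differ by at most $12\lambda H=H/8$ at $z$. □

### 4.3 Algorithm 1

Let $\varphi:D\to[0,1]$ be an unknown biconvex function on a product domain $D$. A *candidate* is a biconvex function $D\to[0,1]$ that agrees with all values observed so far. Let $U$ and $S$ be the pointwise supremum and infimum of the candidates. Both are determined by the data. They satisfy $S\le\varphi\le U$, and $U$ is biconvex.

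**Step 1** Initialization:

1. Given $0<\sigma\le1$ and an integer $M\ge1$, let $\tau=\sigma/(M(M+2))$.
2. Let $\Omega=\{z:\ z+M\tau\mathcal B\subset D\}$. If $\Omega=\emptyset$, terminate.

**Step 2** Repetition: for $j=0,\dots,M-1$,

1. Using the current $U$, define on $\Omega$
$$U_i(z)=\sup_{u\in i\tau\mathcal B}U(z+u),\qquad F=\sum_{i=1}^M2^{-i}U_i+2^{-M}.\tag{13}$$
2. Choose $T$ by Lemma 2, with $H=H_j=2^{-j}$ and with $\mathcal G$ the current candidates restricted to $\Omega$.
3. Evaluate $\varphi$ on $T$, and update $U$ and $S$.

### 4.4 Convergence

Write $\operatorname{osc}$ for the supremum minus the infimum.

**Theorem 2** *Algorithm 1 uses at most $C\sigma^{-n/2}M^{n+1}\log^n(2M/\sigma)$ values. At termination,*

$$U(z_0)-S(z_0)\le\operatorname{osc}(\varphi;\,z_0+\sigma\mathcal B)+2^{-M}\quad\text{whenever } z_0+\sigma\mathcal B\subset D .\tag{14}$$

*Proof* The set $\Omega$ is a product domain. Each $U_i$ is a supremum of biconvex functions, and the weights in Eq. 13 sum to 1. Hence $F$ is biconvex, $U\le F\le1$, and $\Gamma=F-S$.

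Let $z,z+u\in\Omega$ with $u\in\tau\mathcal B$. Then $U_i(z+u)\le U_{i+1}(z)$ for $i<M$, and $U_M(z+u)\le1$. Therefore
$$F(z+u)\le\sum_{i=2}^M2^{1-i}U_i(z)+2^{1-M}=2F(z)-U_1(z)\le F(z)+\Gamma(z).$$
This verifies Eq. 9. Lemma 2 thus applies in each of the $M$ rounds, which gives the stated number of values.

Fix $z_0$, and let $\omega$ be the right-hand side of Eq. 14. Put $\rho_j=\sigma-(j+1)(M+2)\tau$, so that $\rho_{-1}=\sigma$ and $\rho_{M-1}=0$. It is shown by induction that, after round $j$,

$$U-S\le H_j/8\ \text{ on } z_0+\rho_j\mathcal B,\qquad\text{provided that } j=0\text{ or } H_j\ge2\omega .\tag{15}$$

Let $z\in z_0+\rho_j\mathcal B$. Then $z+(M+2)\tau\mathcal B\subset z_0+\rho_{j-1}\mathcal B\subset D$, so $z+2\tau\mathcal B\subset\Omega$. By Lemma 2, it suffices to show that $\Gamma(z)\le H_j$ at the start of round $j$.

For $j=0$, this follows from $\Gamma\le1$. For $j\ge1$, the induction hypothesis gives $U-S\le H_j/4$ on $z_0+\rho_{j-1}\mathcal B$. Taking the supremum and infimum of $\varphi$ over $z_0+\sigma\mathcal B$,
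$$F(z)\le\sup\varphi+H_j/4+2^{-M},\qquad S(z)\ge\inf\varphi-H_j/4 .$$
Thus $\Gamma(z)\le\omega+H_j/2\le H_j$, which proves Eq. 15.

Let $j\le M-1$ be the last index to which Eq. 15 applies. Then $H_j/2<2\omega$, by maximality if $j<M-1$ and by $\omega\ge2^{-M}$ if $j=M-1$. Later trials cannot increase $U-S$, so $U(z_0)-S(z_0)\le H_j/8\le\omega$. □

## 5 Algorithmic procedure

Let $p=n_1$, $q=n_2$, and $n=p+q$. In Sects. 5.1–5.3 the problem is unconstrained. A point is written $(x,y,w)$, where $x$ is the first block, $y$ is the second, and $w$ contains the remaining variables.

The variables $w$ are placed on a fine grid, and $y$ on a grid whose mesh is governed by $\alpha_1$. At that coarser accuracy, $f$ is convex in $x$, so the relevant values of $x$ can be localized cheaply. Algorithm 1 is then applied in coordinates adapted to each localized cell. The local error term in Eq. 14 is essential here, because $L$ may be very steep elsewhere in the cell.

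### 5.1 Localization

The function $L$ takes values in $[-1,d+1]$. Put $V=d+2$. If $\chi$ is convex on $[-1,1]$ with oscillation at most $V$, comparison with its values at $s\pm(1-|s|)$ gives

$$|\chi(s')-\chi(s)|\le\theta V\quad\text{for } |s'-s|\le\theta(1-|s|),\ 0\le\theta\le1 .\tag{16}$$

This applies to $L$ in each coordinate. For $0<\eta\le\theta\le1/4$, define
$$G(\theta)=\{\pm(1-(1-\theta)^i):\ i=0,\dots,\lceil\theta^{-1}\ln(1/\eta)\rceil\}.$$
This grid has at most $C\theta^{-1}\log(1/\eta)$ points. For each $s'$ with $|s'|\le1-\eta$, it contains a point $s$ with $|s'-s|\le\theta(1-|s|)$.

The next lemma is a shallow-cut procedure in the manner of Nemirovski and Yudin (1983). A proof is included for completeness.

**Lemma 3** *Let $\psi$ be continuous and convex on $X_1=[-1,1]^p$, with oscillation at most $V$, and let $\gamma>0$. With at most $C\log(2+1/\gamma)$ values of $\psi$, one can find a convex body $K$ such that*
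$$\{x:\ \psi(x)\le\min\psi+\gamma\}\subset K\subset X_1,$$
*together with affine coordinates in which $B\subset K\subset pB$ and $\psi\le\min\psi+C\gamma$ on $r_0B$. Here $r_0=1/(10p^{3/2})$.*

*Proof* Denote the sublevel set by $K^*$, put $\rho=1/(10p)$, and start with $K=X_1$. In each iteration, use John's theorem to choose coordinates with $B\subset K\subset pB$.

Evaluate $\psi$ at the vertices of $[-r_0,r_0]^p$, which have norm $\rho$, and let $t$ be the largest value. The convex set $K'=\{x\in K:\psi(x)\le t+\gamma\}$ contains $K^*$ and $r_0B$. Evaluate $\psi$ also on a fixed finite $(r_0/2)$-net of $B$, and let $P$ be the convex hull of the net points in $K'$. For every $x\in K'$, the ball $x/(2p)+(r_0/2)B$ lies in $K'$ and contains a net point. It therefore meets $P$.

If $2\rho B\not\subset P$, choose a unit vector $\xi$ with $\xi\cdot u\le2\rho$ on $P$. Every $x\in K'$ then satisfies
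$$\xi\cdot x\le2p(2\rho+r_0/2)\le1/2 .$$
Replace $K$ by $K\cap\{\xi\cdot x\le1/2\}$ and repeat. This retains $K^*$ and removes at least a fraction $c$ of the volume. Contracting $X_1$ toward a minimizer shows that $\operatorname{vol}K^*\ge\min\{1,\gamma/V\}^p\operatorname{vol}X_1$. Hence there are at most $C\log(2+1/\gamma)$ iterations.

If $2\rho B\subset P$, stop. Let $u$ be a vertex with $\psi(u)=t$, let $\bar x\in K$ minimize $\psi$, and put $\theta=\rho/(p+1)$. The point $u+\theta(u-\bar x)$ lies in $2\rho B\subset K'$, so convexity gives
$$t+\gamma\ge\psi(u+\theta(u-\bar x))\ge t+\theta(t-\min\psi).$$
Thus $\psi\le t\le\min\psi+\gamma/\theta$ on $r_0B$. □

### 5.2 Algorithm 2

**Step 1** Initialization: given $0<\eta\le1/4$, let
$$\delta=\max\{\alpha_1/4,\eta\},\qquad s=\eta/\delta,\qquad\sigma=sr_0/2,\qquad M=\lceil\log_2(1/\eta)\rceil .$$

**Step 2** Repetition: for each $y_0\in G(\delta)^q$ and $w_0\in G(\eta)^{d-n}$,

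1. Apply Lemma 3 to $\psi=L(\cdot,y_0,w_0)$ with $\gamma=C_1\delta$, and obtain $K$. The constant $C_1=C_1(d)$ is fixed in Eq. 19 below.
2. Let $Y=\{y:\ |y_l-y_{0,l}|<2\delta(1-|y_{0,l}|),\ l=1,\dots,q\}$ and $D=\operatorname{int}K\times Y$. Use the coordinates of Lemma 3 for $x$, and rescale $Y$ to $(-1,1)^q$.
3. In these coordinates, apply Algorithm 1 to $\varphi=(L(\cdot,\cdot,w_0)+1)/V$.
4. Evaluate $f$ at a point of $D\times\{w_0\}$ where the overestimator $VU-1-Q$ is within $\eta$ of its infimum.

**Step 3** Termination: return the best trial point.

### 5.3 Convergence

**Theorem 3** *For $f\in\mathcal F(\alpha)$, Algorithm 2 returns a point with value at most $\min_Xf+C\eta$. It uses at most $C\,\Phi(\eta)\log^{3d+1}(1/\eta)$ trials.*

*Proof* The number of cells is at most $C\delta^{-q}\eta^{-(d-n)}\log^{d-p}(1/\eta)$. By Lemma 3 and Theorem 2, each cell needs at most $C(\delta/\eta)^{n/2}\log^{2n+1}(1/\eta)$ trials. The count follows from $d-p+2n+1\le3d+1$ and
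$$\delta^{-q}\eta^{-(d-n)}(\delta/\eta)^{n/2}=\eta^{-(d-p)}(\delta/\eta)^{(p-q)/2}\le\Phi(\eta).$$

Let $(x^*,y^*,w^*)$ be a global minimizer, with value $f^*$, and put $y^\circ=(1-\eta)y^*$. Choose the grid points $y_0$ and $w_0$ so that, in every coordinate,
$$|y_l^\circ-y_{0,l}|\le\delta(1-|y_{0,l}|),\qquad|(1-\eta)w_l^*-w_{0,l}|\le\eta(1-|w_{0,l}|).$$
By convexity, multiplying one coordinate by $1-\eta$ increases $L$ by at most $\eta V$. Together with Eq. 16 and the Lipschitz continuity of $Q$, this gives

$$f(x^*,y^\circ,w_0)\le f^*+C\eta .\tag{17}$$

Only this cell is considered from now on, and the argument $w_0$ is omitted. Equation 16 also gives

$$|L(x,y^\circ)-\psi(x)|\le dV\delta\qquad\forall x\in X_1 .\tag{18}$$

By Eq. 17, $L(x^*,y^\circ)-L(x,y^\circ)\le C\eta+\alpha_1p$ for every $x\in X_1$. Since $\eta\le\delta$ and $\alpha_1\le4\delta$, Eq. 18 yields

$$\psi(x^*)\le\min\psi+C_1\delta\tag{19}$$

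for a constant $C_1$ that depends only on $d$. With this constant in Step 2, $x^*\in K$.

In the adapted coordinates, let $z_0=((1-s)x^*,y^\circ)$. The first component of any $(x,y)\in z_0+\sigma\mathcal B$ has the form $x=(1-s)x^*+su$ with $u\in(r_0/2)B$, so it lies in $\operatorname{int}K$. Also $y^\circ\in[-\frac12,\frac12]^q$ and $\sigma\le1/20$. Hence $z_0+\sigma\mathcal B\subset D$. Three estimates hold on this set.

- Lemma 3 and Eq. 18 give $L(u,y^\circ)\le L(x^*,y^\circ)+C\delta$. By convexity and $s\delta=\eta$, it follows that $L(x,y^\circ)\le L(x^*,y^\circ)+C\eta$.
- In the original coordinates, $|y_l-y_l^\circ|\le2\sigma\delta(1-|y_{0,l}|)\le4\sigma\delta(1-|y_l^\circ|)$. Equation 16 gives $|L(x,y)-L(x,y^\circ)|\le C\eta$.
- In the original coordinates, $|x-x^*|\le2\sqrt p\,s$ and $|y-y^\circ|\le C\eta$. Since $\alpha_1s\le4\eta$, one has $|Q(x,y)-Q(x^*,y^\circ)|\le C\eta$.

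With Eq. 17, these estimates show that $f^*\le f\le f^*+C\eta$ on $z_0+\sigma\mathcal B$. The oscillation of $L=f+Q$ on that set is therefore at most $C\eta$. Theorem 2 now gives
$$VU(z_0)-1-Q(z_0)\le f(z_0)+C\eta\le f^*+C\eta .$$
Since $f\le VU-1-Q$ on $D$, the last point evaluated in this cell has value at most $f^*+C\eta$. □

### 5.4 Nonconvex constraints

As in Chang et al. (2007), only the most violated constraint is used at a trial point.

*Proof of Theorem 1, part 1* For $t\in[-1,1]$, define
$$h_t=\max\{(f-t)/2,\,-g_1,\dots,-g_J\}.$$
This function belongs to $\mathcal F(\alpha)$, and one trial gives its value. Algorithm 2 with $\eta=c\epsilon$ finds a point $\hat x_t$ such that $h_t(\hat x_t)\le\min_Xh_t+\epsilon/4$.

Call $t$ *accepted* if $h_t(\hat x_t)\le\epsilon/4$. If $t$ is accepted, then $f(\hat x_t)\le t+\epsilon/2$ and $g_j(\hat x_t)\ge-\epsilon/4$ for all $j$. Otherwise $\min_Xh_t>0$, so no feasible point has $f\le t$.

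If $t=1$ is not accepted, declare the problem infeasible. Otherwise bisect $[t_{\mathrm L},t_{\mathrm U}]=[-1,1]$, keeping $t_{\mathrm L}\le f^*$ and $t_{\mathrm U}$ accepted. After $O(\log(1/\epsilon))$ steps, $t_{\mathrm U}-t_{\mathrm L}\le\epsilon/2$, and $\hat x_{t_{\mathrm U}}$ is an $\epsilon$-solution. The number of trials follows from Theorem 3 and $\Phi(c\epsilon)\le C\Phi(\epsilon)$. □

## 6 Lower bound

The proof uses the classical argument of hidden disjoint wells (Nemirovski and Yudin 1983). Here the wells lie in a narrow valley that is transversal to every block except part of the largest. The curvature across the valley compensates for their nonconvexity.

*Proof of Theorem 1, part 2* Let $p=n_1$ and $q=n_2$. Split $x_1=(x',x'')\in\mathbb R^q\times\mathbb R^{p-q}$, and now put $w=(x_2,\dots,x_m)\in\mathbb R^{d-p}$. For $i\ge2$, let $\bar x_i\in\mathbb R^q$ be $x_i$ completed by zeros. Define
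$$t=x'-\frac1{2m}\sum_{i\ge2}\bar x_i,\qquad f_0=\kappa\sqrt{r^2+|t|^2},\qquad\kappa=\frac1{4d}.$$
For $0<r\le1$, the function $f_0$ is smooth and convex, and $\kappa r\le f_0\le1/2$ on $X$. Its Hessian with respect to $t$ is at least $\frac\kappa{3r}I$ where $|t|\le r$.

Fix a $C^\infty$ function $b:\mathbb R^d\to[0,1]$ with $b(0)=1$ and support in the open unit ball. Let $C_b$ bound the operator norm of its Hessian. Put
$$r=48d^2C_b\,\epsilon/\kappa,\qquad\ell=\sqrt{C_b\epsilon/\alpha_1},$$
and take $\epsilon_0\le1/2$ small enough that $r\le1$. For a center $\zeta=(\zeta'',\zeta^w)$, define

$$f_\zeta=f_0-2\epsilon\,b\Big(\frac tr,\ \frac{x''-\zeta''}\ell,\ \frac{w-\zeta^w}r\Big).\tag{20}$$

If $\alpha_1=0$, then $\ell=\infty$, $\zeta''=0$, and the middle argument is 0. The support of the subtracted term is called the *well*. Outside the well, $f_\zeta$ coincides locally with $f_0$.

Inside the well, $|t|\le r$. Along a direction $(v',v'')$ in the first block, the second derivative of $f_\zeta$ is at least
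$$\frac\kappa{3r}|v'|^2-2\epsilon C_b\Big(\frac{|v'|^2}{r^2}+\frac{|v''|^2}{\ell^2}\Big)\ge-2\alpha_1|v''|^2 .$$
Along a direction $v$ in any other block, $t$ changes at speed $|v|/(2m)$, and the second derivative is at least
$$\frac\kappa{12m^2r}|v|^2-\frac{4\epsilon C_b}{r^2}|v|^2\ge0 .$$
Thus $f_\zeta\in\mathcal F(\alpha)$.

Let $\zeta''$ and $\zeta^w$ range over the points of the lattices $(2\ell\mathbb Z)^{p-q}$ and $(2r\mathbb Z)^{d-p}$ in their respective boxes. The wells are disjoint, and their number is
$$N\ge c\,r^{-(d-p)}\max\{1,1/\ell\}^{p-q}\ge c\,\Phi(\epsilon).$$
The point with $t=0$, $x''=\zeta''$, and $w=\zeta^w$ belongs to $X$ and has value $\kappa r-2\epsilon$. Outside the well, $f_\zeta\ge\kappa r$. Every $\epsilon$-solution therefore lies in the well.

Fix the random choices of the algorithm and run it on $f_0$. Its trials and its output meet at most $k+1$ wells. For every other center, the run on $f_\zeta$ is identical and fails. Averaging over the centers and the random choices gives $(k+1)/N\ge2/3$.

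Finally, the first coordinate function and its negative belong to $\mathcal F(\alpha)$ and have no common $\epsilon$-solution. Hence $k\ge1$, and so $k\ge(k+1)/2\ge N/3$. □

## 7 Results and discussion

Table 1 compares the exponent of $1/\epsilon$ in Theorem 1 with that of the nested scheme. The $\alpha_i$ are fixed and positive, except in the last row.

**Table 1** Exponents of $1/\epsilon$, with logarithmic factors omitted

| Curvature information | Nested scheme (Eq. 2) | Optimal exponent |
|---|---|---|
| Whole Hessian | $d/2$ | $d/2$ |
| Two blocks | $(d+n_2)/2$ | $d/2$ |
| Two equal blocks | $3d/4$ | $d/2$ |
| Diagonal entries, $d\ge2$ | $d-1/2$ | $d-1$ |
| General blocks | $d-n_1/2$ | $d-(n_1+n_2)/2$ |
| General blocks, $\alpha_1=0$ | $d-n_1$ | $d-n_1$ |

Three consequences follow.

1. **Mixed derivatives between two blocks need not be bounded.** For $m=1$, the functions in Eq. 20 have Hessians of norm at most $2\alpha_1$. Even two-sided bounds on the whole Hessian therefore cannot improve the exponent $d/2$. One-sided bounds on two complementary diagonal blocks already attain it.

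2. **Only one curvature constant affects the order.** The constants $\alpha_2,\dots,\alpha_m\in[0,1]$ do not appear in Eq. 4. If $n_1=n_2$, then $\alpha_1$ disappears as well. Problems that are nonconvex in every block then cost the same as multiconvex problems, up to logarithms.

3. **The univariate hypothesis on coordinate lines saves exactly one dimension.** For $d\ge2$, it lowers the Lipschitz exponent $d$ to $d-1$. The functions in Eq. 20 have gradients bounded in terms of $d$ alone. For $d\ge3$ and a sufficiently large fixed Lipschitz bound, the basic algorithm is therefore worst-case optimal up to a constant factor.

The role of the number two is visible in Eqs. 7 and 11. Convexity in a block controls the square of the density $1/a$ of trial points, and two such estimates control a product of two densities. Section 6 shows that further blocks cannot lower the exponent.

## 8 Conclusion

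The evaluation complexity of constrained global optimization under normalized one-sided curvature bounds on disjoint blocks has been determined in fixed dimension, up to logarithmic factors. One formula covers convex, αBB-type, multiconvex, and coordinatewise problems, including the dependence on the curvature constants. Its upper bound rests on the recovery of biconvex functions with the exponent known for convex functions.

The constraints are satisfied only to within $\epsilon$, and the constants depend on $d$. The basic algorithm is explicit. Algorithms 1 and 2 are determined by the observed data, but no bound on their arithmetic work is claimed. An efficient implementation, the exact logarithmic factors, and the case of overlapping blocks remain open.
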